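\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Sn}{\mathrm S_n}
\newcommand{\OO}{\mathrm O}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\UU}{\mathrm U}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Orb}{\mathrm{Orb}}
\newcommand{\mP}{\bm P}
\newcommand{\mQ}{\bm Q}
\newcommand{\mM}{\bm M}
\newcommand{\mB}{\bm B}
\newcommand{\mR}{\bm R}
\newcommand{\mI}{\bm I}

\title{Equivariance via Minimal Continuous Frame Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
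\maketitle

\begin{abstract}
We study how many evaluations of a backbone are needed to impose a symmetry without destroying continuity. Minimal frame averaging uses one canonical form but is generally discontinuous. The known continuous frames for $n$ points in $\R^d$ have about $n^{d-1}$ elements for rotations and $n^{2(d-1)}$ for permutations. We prove that every representation of a compact Lie group has a continuous frame whose size is at most the dimension of the orbit space. This bound is attained in every even dimension, and the average size under any given data distribution can simultaneously be made arbitrarily close to one. We also give explicit frames of size at most $dn$ for point clouds, and prove lower bounds of the same order. The minimal size lies between $n$ and $n+5$ for $\SO(3)$, equals $n$ for permutations of planar points, and is $n^2/2+O(n)$ for weighted graphs.
\end{abstract}

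\section{Introduction}

Frame averaging makes an arbitrary network symmetric by evaluating it on a few transformed copies of its input \citep{puny}. \citet{lin} identified the smallest frames: each is a single coset of the stabilizer of a canonical form. The resulting models can jump under arbitrarily small perturbations of the input, which they list as a limitation. \citet{dym} showed that no choice of canonical form avoids this for rotations or permutations. They restored continuity with weighted frames, but their constructions are specific to each group and have size superlinear in the number of points once $d\ge3$.

We prove a minimal frame theorem that includes continuity. Theorem~\ref{thm:main} applies to all compact Lie groups and all inputs, however large their stabilizers. Its frame uses at most $\dim(\V/G)$ evaluations in the worst case and $1+\varepsilon$ on average. We then treat the orthogonal, unitary and permutation groups individually, with the results in Table~\ref{tab}.

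\begin{table}[ht]
\centering\small
\caption{Minimal size of a continuous frame. Here $s=\lceil\log_2(d-1)\rceil$, and $*$ denotes full rank. Previous bounds are from Table~1 of \citet{dym}, except that $n!$ is group averaging. The ranges of $n$ and $d$ are given in the theorems.}
\label{tab}
\medskip
\begin{tabular}{llccc}
\toprule
Group & Domain & Previous upper bound & Lower bound & Upper bound\\
\midrule
$\SO(2)$ & $\R^{2\times n}$ & $n$ & $n$ & $n$\\
$\SO(3)$ & $\R^{3\times n}$ & $n(n-1)$ & $n$ & $n+5$\\
$\SO(d)$ & $\R^{d\times n}$ & $(d-1)!\binom n{d-1}$ & $\lfloor\frac d2\rfloor\lfloor\frac{n-d}2\rfloor+1$ & $dn-\binom d2$\\[2pt]
$\OO(d)$ & $\R^{d\times n}$ & $2(d-1)!\binom n{d-1}$ & $\lfloor\frac d2\rfloor\lfloor\frac{n-d}2\rfloor+1$ & $dn-\binom d2$\\[2pt]
$\UU(d)$ & $\C^{d\times n}$ & -- & $d(n-d)+1$ & $dn-\binom d2$\\
$\UU(d)$ & $\C^{d\times n}_*$ & -- & $d(n-d)+1$ & $d(n-d)+1$\\
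\midrule
$\Sn$ & $\mathrm{Sym}(n,\R)$ & $n!$ & $\binom{n-1}2-2\lceil\log_2n\rceil^2$ & $\binom{n+1}2-2$\\
$\Sn$ & $\R^{2\times n}$ & $n^2$ & $n$ & $n$\\
$\Sn$ & $\R^{d\times n}$ & $n^{2(d-1)}$ & $(d-1)(n-2s)$ & $d(n-1)$\\
$\Sn\times\OO(d)$ & $\R^{d\times n}$ & -- & $(d-1)(n-d-2s)$ & $dn-\binom d2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

Throughout, a compact Lie group $G$, possibly finite, acts orthogonally on finite-dimensional real spaces $\V$ and $\W$. We write $gx$ for the action on $\V$ and $\rho(g)$ for that on $\W$. A map $f:\V\to\W$ is equivariant if $f(gx)=\rho(g)f(x)$, and invariant if in addition $\rho$ is trivial. The set $\mathcal S\subseteq\V$ is $G$-invariant, and $\V^G$ is the subspace fixed by $G$.

\subsection{Minimal Frame Averaging}

A \emph{canonicalization} is a map $c:\mathcal S\to\mathcal S$ with $c(x)\in\Orb_G(x)$ and $c(gx)=c(x)$. Theorem~3.2 of \citet{lin} states that if $x=h\,c(x)$, then $h\,\Stab_G(c(x))$ defines an equivariant frame that is minimal under inclusion. Invariant averaging of a backbone $\Phi$ over this frame gives $\Phi(c(x))$. This takes one evaluation, and preserves continuity only if $c$ is continuous.

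\subsection{Continuous Frames}

Following \citet{ma}, we measure cost by the number of points at which the backbone is evaluated.

\begin{definition}[Continuous Frame]
A continuous frame on $\mathcal S$ assigns to each $x\in\mathcal S$ a finitely supported probability measure $\nu_x$ on $\Orb_G(x)$, subject to:
\begin{enumerate}
\item Invariance: $\nu_{gx}=\nu_x$ for all $g\in G$;
\item Continuity: $\langle\Phi\rangle_\nu(x):=\sum_y\nu_x(y)\Phi(y)$ is continuous whenever $\Phi:\mathcal S\to\R$ is.
\end{enumerate}
We write $|\nu_x|$ for the number of atoms. The \emph{size} of $\nu$ is $\sup_x|\nu_x|$, and $\kappa(G,\mathcal S)$ is the least size of a continuous frame.
\end{definition}

Condition 2 says that $x\mapsto\nu_x$ is weakly continuous. The operator $\langle\cdot\rangle_\nu$ is a projection onto invariant functions. These objects are the continuity-preserving weighted frames of \citet{dym}, viewed on the orbit. One passes from their measures on $G$ to ours by $g\mapsto g^{-1}x$, and back by choosing one group element for each atom. Neither step increases the size.

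\section{Methods}

For a free action, a partition of unity subordinate to local sections gives $\kappa\le\dim(\mathcal S/G)+1$ on a manifold $\mathcal S$ \citep{schwarz}. The difficulty lies at inputs with extra symmetry, near which a continuous canonicalization may not exist even locally. Each atom at such an input must be refined at nearby inputs, and independent refinements multiply the number of atoms. We control all refinements by one random threshold, so that their costs add. Section~\ref{sec:thr} formalizes this, Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:equi} passes from invariance to equivariance.

\subsection{Threshold Canonical Forms}\label{sec:thr}

\begin{definition}[Threshold Family]\label{def:thr}
A threshold family of order $k$ consists of canonicalizations $c_\theta$, $\theta\in(0,1)$, such that every $x$ has a set $\Theta(x)\subset(0,1)$ of at most $k-1$ \emph{breakpoints} with the following properties:
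\begin{enumerate}
\item $\theta\mapsto c_\theta(x)$ is constant on each component of $(0,1)\setminus\Theta(x)$;
\item $c_\theta$ is continuous at $x$ for every $\theta\notin\Theta(x)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:thr}
Given a threshold family of order $k$ and an open interval $I\subseteq(0,1)$, let $\nu^I_x$ be the law of $c_\theta(x)$ for $\theta$ uniform in $I$. Then $\nu^I$ is a continuous frame with $|\nu^I_x|\le1+|\Theta(x)\cap I|\le k$. For every Borel probability measure $\mathcal D$ on $\mathcal S$ and every $\varepsilon>0$, some $I$ satisfies $\mathbb E_{x\sim\mathcal D}|\nu_x^I|\le1+\varepsilon$.
\end{lemma}

The proof is in Appendix~\ref{app:thr}. No sampling takes place: $\langle\Phi\rangle_{\nu^I}$ is a finite sum, weighted by the lengths of the intervals between breakpoints.

\subsection{Construction of the Continuous Frame}\label{sec:main}

Recall that $\dim(\V/G)$ equals $\dim\V$ minus the largest dimension of an orbit.

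\begin{theorem}\label{thm:main}
Let a compact Lie group $G$ act orthogonally and nontrivially on $\V$, and put $m=\dim(\V/G)-\dim\V^G$. Then $\V$ has a threshold family of order $m$. Hence, for every Borel probability measure $\mathcal D$ on $\V$ and every $\varepsilon>0$, there is a continuous frame with
\[
|\nu_x|\le m\quad\text{for all }x\in\V,\qquad \mathbb E_{x\sim\mathcal D}|\nu_x|\le1+\varepsilon .
\]
For every even $m\ge2$ there is such a representation with $\kappa(G,\V)=m$.
\end{theorem}

In particular, the average reduces to a single evaluation at a canonical form outside a set of probability at most $\varepsilon$. The proof, in Appendix~\ref{app:main}, triangulates the orbit space and attaches a section to every chain of faces. The threshold selects the chain.

\subsection{Equivariant Averaging}\label{sec:equi}

An equivariant map must send $x$ into $\W_x$, the subspace fixed by $\Stab_G(x)$. Minimal frame averaging achieves this by projecting onto $\W_x$, and that projection is itself discontinuous in $x$. We replace it by a \emph{gate}. This is a continuous field $T(x)$ of symmetric positive semidefinite operators on $\W$ such that $T(x)$ has range $\W_x$ and $T(gx)=\rho(g)T(x)\rho(g)^{-1}$.

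\begin{theorem}\label{thm:equi}
A gate always exists. Given a gate $T$ and a continuous frame $\nu$ on $\V$, define
\[
\langle\Phi\rangle_{\nu,T}(x)=T(x)\sum_y\nu_x(y)\,\rho(h_{x,y})\,\Phi(y),\qquad\text{where }h_{x,y}\,y=x .
\]
This is independent of the choice of $h_{x,y}\in G$, is equivariant, and is continuous whenever $\Phi:\V\to\W$ is. If the backbones are dense in $C(\V,\W)$, their averages are dense among continuous equivariant maps, in both cases for uniform convergence on compact sets.
\end{theorem}

The proof is in Appendix~\ref{app:equi}. Thus equivariance requires no additional evaluations of the backbone.

\section{Orthogonal and Unitary Groups}

We now let $G$ act by left multiplication on $\K^{d\times n}$, where $\K\in\{\R,\C\}$ and $n\ge d$. \citet{lin} apply a QR decomposition to $\mP\mM$, where the mask $\mM$ selects independent columns. We instead split the spectrum of $\mP$ into blocks and choose a mask for each block from a fixed list.

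\subsection{Canonicalization via Block QR Decomposition}\label{sec:qr}

Put $D=dn-\binom{d+1}2$. A \emph{flag} is a tuple $(\Pi_1,\dots,\Pi_d)$ of mutually orthogonal rank-one orthogonal projectors on $\K^n$. For an interval $J\subseteq[d]$, let $\Pi_J=\sum_{l\in J}\Pi_l$.

\begin{lemma}\label{lem:masks}
There are matrices $\mM_{J,i}\in\K^{n\times|J|}$, indexed by nonempty intervals $J\subseteq[d]$ and $1\le i\le D+1$, such that for every flag at most $D$ of all the numbers $\Delta_{J,i}=\det(\mM_{J,i}^*\Pi_J\mM_{J,i})$ are less than $1$. Almost every choice of matrices works after multiplication by a large constant.
\end{lemma}

Given $\mP$ of rank $r$, write $\mP^*\mP=\sum_{l\le d}\lambda_l\Pi_l$ with $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}:=0$. For $\theta\in(0,1)$, proceed as follows.
\begin{enumerate}
\item Divide $[r]$ into intervals by cutting after each $l$ with $\lambda_{l+1}<\theta\lambda_l$.
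\item For each interval $J$, take the first $i$ with $\Delta_{J,i}>\theta$. Apply Gram--Schmidt to the columns of $\mP\Pi_J\mM_{J,i}$, obtaining $\mQ_J$.
\item Concatenate the $\mQ_J$ in order and append $d-r$ zero columns, obtaining $\mQ_\theta$. Set $c_\theta(\mP)=\mQ_\theta^*\mP$. For $\SO(d)$ and $\SU(d)$, multiply the last row by $\det\mQ_\theta$.
\end{enumerate}

\begin{theorem}\label{thm:qr}
For each of $\OO(d)$, $\SO(d)$, $\UU(d)$ and $\SU(d)$, this is a threshold family of order $dn-\binom d2$ on $\K^{d\times n}$. For $G=\OO(d)$ or $\SO(d)$,
\[
\Big\lfloor\frac d2\Big\rfloor\Big\lfloor\frac{n-d}2\Big\rfloor+1\le\kappa(G,\R^{d\times n})\le dn-\binom d2 .
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:qr}. For $\OO(d)$ with outputs in $\R^{d\times n}$, left multiplication by $\mP\mP^T$ is a gate. Theorem~\ref{thm:equi} then gives
\[
\langle\Phi\rangle_{\nu,T}(\mP)=\mP\mP^T\,\mathbb E_\theta\big[\mQ_\theta\Phi(\mQ_\theta^T\mP)\big],
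\]
a continuous counterpart of the closed form in Theorem~4.2 of \citet{lin}.

\subsection{Rotations in Three Dimensions}

For $\SO(3)$ we determine the minimal size up to an additive constant.

\begin{theorem}\label{thm:so3}
For $n\ge4$, we have $n\le\kappa(\SO(3),\R^{3\times n})\le n+5$.
\end{theorem}

The proof is in Appendix~\ref{app:so3}. It replaces the covariance matrix by a continuous equivariant symmetric matrix that is never a multiple of the identity for $\mP\ne0$. Such a matrix always has a simple eigenvalue and so singles out an axis. Only a planar problem remains.

\subsection{Efficiency compared to \citet{dym}}

The frames of \citet{dym} have size $(d-1)!\binom n{d-1}$ for $\SO(d)$ and twice that for $\OO(d)$. Their impossibility theorem gives the lower bound $2$. Theorem~\ref{thm:qr} shows that the minimal size has order $dn$, with absolute constants, whenever $n\ge2d\ge4$. For $100$ points in three dimensions, their $\SO(3)$ bound is $9900$, our explicit frame has at most $297$ atoms, and the optimum lies between $100$ and $105$.

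\subsection{Complex Domain}

On the set $\C_*^{d\times n}$ of matrices of rank $d$ the answer is exact, as shown in Appendix~\ref{app:unitary}.

\begin{theorem}\label{thm:unitary}
For $n\ge d$,
\[
d(n-d)+1=\kappa(\UU(d),\C_*^{d\times n})\le\kappa(\UU(d),\C^{d\times n})\le dn-\binom d2 .
\]
In particular, the case $d=1$ gives $\kappa(\SO(2),\R^{2\times n})=n$.
\end{theorem}

\section{Permutation Group}

Our lower bounds for $\Sn$ start at a highly symmetric input and break its symmetry in stages. Atoms survive small perturbations, and at each stage a suitable perturbation forces several of them to split.

\subsection{Minimal Continuous Frames for Undirected Graphs}

Let $\Sn$ act by conjugation on the space $\mathrm{Sym}(n,\R)$ of weighted adjacency matrices.

\begin{theorem}\label{thm:graph}
For $n\ge2$,
\[
\binom{n-1}2-2\lceil\log_2n\rceil^2\le\kappa(\Sn,\mathrm{Sym}(n,\R))\le\binom{n+1}2-2 .
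\]
\end{theorem}

The proof is in Appendix~\ref{app:graph}. The upper bound is that of Theorem~\ref{thm:main}, which is therefore asymptotically optimal for graphs.

\subsection{Minimal Continuous Frames for Point Clouds}

Let $\Sn$ permute the columns of $\mP\in\R^{d\times n}$. After sorting, each row has $n-1$ gaps between consecutive entries. List the lengths of all $m=d(n-1)$ gaps as $\gamma_1\ge\dots\ge\gamma_m\ge\gamma_{m+1}:=0$. If $\gamma_l>\gamma_{l+1}$, give column $i$ the key $K_l(i)\in\mathbb Z^d$. Its $j$th entry counts those of the $l$ longest gaps that lie in row $j$ below the value $\mP_{ji}$.

To define $c_\theta(\mP)$, concatenate the keys $K_l(i)$ over all $l$ with $\gamma_{l+1}<\theta\gamma_l$, in increasing order of $l$. Then sort the columns lexicographically by these lists. We call this \emph{gap sorting}.

\begin{theorem}\label{thm:perm}
Let $n,d\ge2$ and $s=\lceil\log_2(d-1)\rceil$.
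\begin{enumerate}
\item Gap sorting is a threshold family of order $d(n-1)$, and
\[(d-1)(n-2s)\le\kappa(\Sn,\R^{d\times n})\le d(n-1).\]
\item For $d=2$ there is a threshold family of order $n$, and $\kappa(\Sn,\R^{2\times n})=n$.
\item For $n\ge d+2$,
\[(d-1)(n-d-2s)\le\kappa(\Sn\times\OO(d),\R^{d\times n})\le dn-\tbinom d2.\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:perm}.

\subsection{Efficiency compared to \citet{dym} and \citet{dlm}}

\citet{dym} obtain size $d(n-1)$ for clouds with distinct points, and record $n/2<\kappa\le n^{2(d-1)}$ on the whole space. Gap sorting attains $d(n-1)$ on the whole space. We take from their lower bound the idea of separating coincident pairs of points. Separating $\lfloor n/2\rfloor$ pairs in this way yields at most $1+(d-1)\lfloor n/2\rfloor$. Splitting nested clusters into a prime number of parts doubles the leading term and is exact in the plane.

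\citet{dlm} construct a continuity-preserving projection onto antisymmetric functions that uses up to about $n^3$ permutations. Apply Theorem~\ref{thm:main} to the alternating group, and combine it with the two-term antisymmetrization from their bi-Lipschitz ansatz. For a transposition $\tau$, the operator $\frac12(\langle\Phi\rangle_\nu(x)-\langle\Phi\rangle_\nu(\tau x))$ is then such a projection, with at most $2d(n-1)$ evaluations.

\section{Related Work}

The closest work is that of \citet{dym}, discussed above. Earlier, \citet{pozd} obtained smooth rotational symmetrization by weighting coordinate systems built from pairs of points. \citet{shum} study weighted canonicalizations for general Lie groups through energy minimization. More recently, \citet{sanchez} canonicalize all point clouds, including symmetric ones, by a single representative, and \citet{sverdlov} relate the regularity of a canonicalization to generalization. A single representative remains subject to the obstructions to continuity.

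When the orbit map is a fibration, $\kappa-1$ is its distributional sectional category \citep{dj,kw}. \citet{dg} prove a rational cohomological lower bound for this invariant. Lemma~\ref{lem:cup} is a case of their result, and it supplies the lower bounds in Theorems~\ref{thm:qr} and~\ref{thm:unitary}. Orbit maps of representations are generally not fibrations. Our upper bounds on the whole space and our splitting arguments address the resulting singular orbits.

Several tools are classical. Rounding many coordinates at one threshold is the device behind the Lov\'asz extension \citep{lovasz}. Lemma~\ref{lem:masks} is a dimension count of the kind used by \citet{gortler}. The equivariant map of degree zero in Appendix~\ref{app:so3} goes back to Floyd and to \citet{cm}; see \citet{bartsch} for the related failure of Borsuk--Ulam theorems. Our planar ordering uses path lifting for polynomials, as in the root-finding work of \citet{smale}.

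\section{Limitations}

We count evaluations of the backbone and report no experiments. Block QR and gap sorting are explicit. The general frame and the frame of size $n+5$ rely on triangulations, and we do not claim that they are efficiently computable. We prove no modulus of continuity, and shrinking $I$ in Lemma~\ref{lem:thr} makes the weights steeper. The operator of Theorem~\ref{thm:equi} sends an equivariant $f$ to $Tf$, so it need not be a projection. The leading constants in Theorem~\ref{thm:qr}, and in Theorem~\ref{thm:perm} for $d\ge3$, are not determined in general.

Our results do not cover the Lorentz group treated by \citet{lin}, and no continuous frame exists there on the whole space. For a null vector $v\ne0$ there are boosts with $g_tv\to0$. Invariance and continuity would give $\nu_v=\lim\nu_{g_tv}=\delta_0$, although $0$ is not in the orbit of $v$.

\section{Conclusion}

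For every compact Lie group, exact symmetry and continuity can be imposed together with at most $\dim(\V/G)$ evaluations, and with nearly one evaluation on average. For rotations, unitary transformations and permutations of many points, and for graphs, the worst-case bound has the optimal order.

\appendix

\section{Notations}

We write $[n]=\{1,\dots,n\}$ and use the Frobenius norm on matrices. The relative interior of a simplex $\sigma$ is $\sigma^\circ$. The space of ordered $p$-tuples of distinct points in $\R^e$ is $\mathrm{Conf}_p(\R^e)$. The map $\pi(u)=u/(1+\|u\|)$ is a homeomorphism of $\R^e$ onto its open unit ball. We often use the following consequence of weak continuity:
\begin{equation}\label{eq:open}
\text{if $U$ is open and $\nu_x(U)>0$, then $\nu_{x'}(U)>0$ for all $x'$ near $x$.}
\end{equation}

\section{Mathematical Proofs}

\subsection{Proof of Lemma~\ref{lem:thr}}\label{app:thr}

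\begin{proof}
Invariance and the bound on $|\nu_x^I|$ are immediate from Definition~\ref{def:thr}. If $x_i\to x$, then $c_\theta(x_i)\to c_\theta(x)$ for all but finitely many $\theta$. All these points lie in the compact set $G\{x,x_1,x_2,\dots\}$, so dominated convergence gives continuity.

By \eqref{eq:open}, $x\mapsto|\nu^I_x|$ is lower semicontinuous, hence measurable. For disjoint intervals $I_1,\dots,I_N$ we have $\sum_j(|\nu_x^{I_j}|-1)\le k-1$ at every $x$. Taking expectations, some $I_j$ has expected size at most $1+(k-1)/N$. Now take $N$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following part of the equivariant triangulation theorem.

\begin{theorem}[\citealp{illman}]\label{thm:illman}
Let a compact Lie group $G$ act smoothly on a compact manifold $X$, with orbit map $q:X\to X/G$. Then $X/G$ has a finite triangulation with the following property. Over every closed simplex $\tau$, the map $q$ has a continuous section $\phi_\tau$ such that $\Stab_G(\phi_\tau(y))$ is constant on the relative interior of each face of $\tau$.
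\end{theorem}

In Illman's formulation, $q^{-1}(\tau)$ is a standard equivariant simplex, a quotient of $\tau\times G$. The section $\phi_\tau$ is given by $\tau\times\{e\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be the unit sphere of $(\V^G)^\perp$, so that $\dim(X/G)=m-1$. A threshold family on $X$ extends to $\V$ by
\[
c_\theta(v+tx)=v+t\,c_\theta(x),\qquad v\in\V^G,\ t\ge0,\ x\in X.
\]
The order is unchanged, and continuity at $t=0$ is automatic. We therefore work on $X$, and triangulate $X/G$ by Theorem~\ref{thm:illman}.

\textbf{Step 1. A section for each chain.} For every chain of simplices $C=(\sigma_0\subsetneq\dots\subsetneq\sigma_j)$, with top $\sigma_j$, we define a continuous section $s_C:\sigma_j^\circ\to X$ of $q$. For $C=(\sigma)$, take the restriction of $\phi_\sigma$.

Suppose that $C$ has top $\sigma$ and that $C'$ is obtained by appending $\tau\supsetneq\sigma$. On $\sigma^\circ$ the section $\phi_\tau$ has a constant stabilizer $H$. The map $(gH,y)\mapsto g\phi_\tau(y)$ is a proper continuous bijection $G/H\times\sigma^\circ\to q^{-1}(\sigma^\circ)$, hence a homeomorphism. Thus $s_C$ determines a continuous map $\sigma^\circ\to G/H$. Since $\sigma^\circ$ is contractible, this map lifts through the bundle $G\to G/H$. We obtain a continuous $g:\sigma^\circ\to G$ with $s_C(y)=g(y)\phi_\tau(y)$.

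Let $r:\tau\to\sigma$ be the affine map that fixes $\sigma$ and sends the other vertices of $\tau$ to the barycenter of $\sigma$. It maps $\tau^\circ$ into $\sigma^\circ$. Define
\[
s_{C'}(y)=g(r(y))\,\phi_\tau(y),\qquad y\in\tau^\circ .
\]
Since $G$ acts by isometries,
\begin{equation}\label{eq:close}
\|s_{C'}(y)-s_C(r(y))\|=\|\phi_\tau(y)-\phi_\tau(r(y))\| .
\end{equation}

\textbf{Step 2. Compatibility.} Let $C_0$ be a nonempty initial segment of $C'$. Suppose that points $y_i$ in the domain of $s_{C'}$ converge to a point $y$ in the domain of $s_{C_0}$. We claim that $s_{C'}(y_i)\to s_{C_0}(y)$.

We induct on $|C'|-|C_0|$. The case of zero is continuity of $s_{C_0}$. Otherwise, let $C$ be $C'$ without its top $\tau$, and let $r$ be as in Step 1. The point $y$ lies in the top simplex of $C$, so $r(y_i)\to r(y)=y$. By induction, $s_C(r(y_i))\to s_{C_0}(y)$. The right side of \eqref{eq:close} at $y_i$ tends to zero, because $\phi_\tau$ is continuous on the closed simplex. The claim follows.

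\textbf{Step 3. Selecting the chain.} Let $t_\sigma(y)$ be the coordinates of $y\in X/G$ in the barycentric subdivision, indexed by the simplices $\sigma$. These functions are continuous. The simplices with $t_\sigma(y)>0$ form a chain of at most $m$ elements, whose top is the simplex containing $y$ in its relative interior. Put
\[
C_\theta(y)=\Big\{\sigma:\ t_\sigma(y)>\theta\sum_{\tau\supseteq\sigma}t_\tau(y)\Big\}.
\]
This is a subchain with the same top. Hence $c_\theta(x)=s_{C_\theta(y)}(y)$, where $y=q(x)$, defines a canonicalization. Let $\Theta(x)$ consist of the ratios $t_\sigma(y)/\sum_{\tau\supseteq\sigma}t_\tau(y)$ for those $\sigma$, other than the top, with $t_\sigma(y)>0$. There are at most $m-1$ of them, and $C_\theta(y)$ is constant between them.

Fix $\theta\notin\Theta(x)$, and let $y\in\sigma^\circ$. For every face $\alpha\subseteq\sigma$, the ratio $t_\alpha/\sum_{\tau\supseteq\alpha}t_\tau$ is continuous near $y$, since its denominator is at least $t_\sigma>0$. Its value at $y$ is $0$, $1$ or a breakpoint, so it differs from $\theta$. For $y'$ near $y$, the chains $C_\theta(y')$ and $C_\theta(y)$ therefore contain the same faces of $\sigma$, including $\sigma$ itself. Thus $C_\theta(y)$ is an initial segment of $C_\theta(y')$. There are only finitely many chains, so Step 2 shows that $c_\theta$ is continuous at $x$. We have a threshold family of order $m$, and Lemma~\ref{lem:thr} gives the frame.

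\textbf{Step 4. Sharpness.} Let $m$ be even, let $p\ge m$ be prime, and let the group $G$ of $p$th roots of unity act on $\C^{m/2}$ by scalars. Suppose a continuous frame has size at most $m-1$. Then $x\mapsto(\nu_x(g^{-1}x))_{g\in G}$ is a continuous equivariant map from $S^{m-1}$ to the $(m-2)$-skeleton of the simplex with vertex set $G$. The action on this skeleton is free, since a nontrivial element fixes only the barycenter of the whole simplex. But for a nontrivial finite group, no equivariant map exists from a $j$-connected space to a free complex of dimension at most $j$ \citep{dold}. Taking $j=m-2$ gives a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equi}}\label{app:equi}

\begin{proof}
\textbf{Existence of a gate.} Using the Haar probability measure, set
\[
T(x)=\int_Ge^{-\|x-gx\|^2}\rho(g)\,dg .
\]
This is continuous in $x$. Changes of variable show that it is symmetric, that $T(hx)=\rho(h)T(x)\rho(h)^{-1}$, and that $\rho(h)T(x)=T(x)$ for $h\in\Stab_G(x)$. Hence its range lies in $\W_x$, and it vanishes on $\W_x^\perp$. For $0\ne w\in\W_x$ and a Gaussian vector $\xi\sim N(0,2\mI)$ in $\V$,
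\[
w^TT(x)w=\iint e^{-\|gx-hx\|^2}\langle\rho(g)w,\rho(h)w\rangle\,dg\,dh
=\mathbb E_\xi\Big\|\int_Ge^{\mathrm i\langle\xi,gx\rangle}\rho(g)w\,dg\Big\|^2 .
\]
The inner integral is the Fourier transform of the vector measure on $\Orb_G(x)$ with the well-defined, nowhere zero density $gx\mapsto\rho(g)w$. It is continuous and not identically zero, so $w^TT(x)w>0$. Thus $T$ is a gate.

\textbf{Equivariance and continuity.} Now let $T$ be any gate. Symmetry and the range condition give $T(x)\rho(h)=T(x)$ for $h\in\Stab_G(x)$. Therefore $A(x,y)=T(x)\rho(h_{x,y})$ is well defined, and $A(gx,y)=\rho(g)A(x,y)$. This proves equivariance.

The set of pairs $(x,y)$ in a common orbit is closed, and $A$ is continuous on it. Indeed, if $(x_i,y_i)\to(x,y)$, every limit point $h$ of $h_{x_i,y_i}$ in the compact group satisfies $hy=x$. Extend $A$ continuously to $\V\times\V$. For $x_i\to x$, the functions $A(x_i,\cdot)\Phi$ converge uniformly on compact sets, and the measures $\nu_{x_i}$ converge weakly with uniformly bounded supports. The integrals therefore converge.

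\textbf{Density.} Let $f$ be continuous and equivariant, and let $K$ be a compact set, which we may take to be invariant. For $\delta>0$, the map $f_\delta=(T+\delta\mI)^{-1}f$ is continuous and equivariant, so $\langle f_\delta\rangle_{\nu,T}=Tf_\delta$. Since $f(x)\in\W_x$, the error
\[
\|f-Tf_\delta\|=\|\delta(T+\delta\mI)^{-1}f\|
\]
decreases pointwise to zero as $\delta\downarrow0$. By Dini's theorem it does so uniformly on $K$. Finally,
\[
\sup_K\|\langle\Phi\rangle_{\nu,T}-Tf_\delta\|\le\sup_K\|T\|\,\sup_K\|\Phi-f_\delta\|,
\]
and a suitable backbone makes this arbitrarily small.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:masks} and Theorem~\ref{thm:qr}}\label{app:qr}

\begin{proof}[Proof of Lemma~\ref{lem:masks}]
Let $\beta=\dim_\R\K$. Flags form a compact real algebraic manifold of dimension $\beta\sum_{l=1}^d(n-l)=\beta D$. Let $N$ be the real dimension of the space of all lists of masks.

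Fix $D+1$ distinct pairs $(J,i)$. For a fixed flag, $\Delta_{J,i}=0$ says that $\Pi_J\mM_{J,i}$ is singular as a map into the $|J|$-dimensional range of $\Pi_J$. This is a condition of real codimension $\beta$ on $\mM_{J,i}$, and different pairs involve different masks. The set of flags and lists for which all $D+1$ numbers vanish is therefore semialgebraic of dimension at most
\[
\beta D+N-\beta(D+1)<N.
\]
Its projection to the space of lists has measure zero. There are finitely many choices of pairs, so for almost every list at most $D$ of the $\Delta_{J,i}$ vanish at any flag. The $(D+1)$st smallest of these nonnegative numbers is then a positive continuous function of the flag. By compactness, it is at least $1$ after the masks are scaled.
\end{proof}

The next lemma is a case of Theorem~4.1 of \citet{dg}. We include a short version of the argument.

\begin{lemma}\label{lem:cup}
Let $G$ act freely on a compact invariant submanifold $X\subset\V$, with orbit map $q$. Suppose that $\alpha\in H^*(X/G;\mathbb Q)$ satisfies $q^*\alpha=0$ and $\alpha^k\ne0$. Then $\kappa(G,X)\ge k+1$.
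\end{lemma}

\begin{proof}
We use \v Cech cohomology. Suppose that $\nu$ has size at most $k$. Let $Y_j$ be the set of orbits with exactly $j$ atoms, and let $X_j\subset X$ be the set of those atoms. Around the atoms of an orbit in $Y_j$, take arbitrarily small disjoint balls. By \eqref{eq:open}, each ball contains exactly one atom of every nearby orbit in $Y_j$. Hence $X_j\to Y_j$ is a $j$-sheeted covering.

A finite covering induces an injection in rational cohomology, by the transfer. Since $q^*\alpha=0$, the class $\alpha$ vanishes on $Y_j$. Subsets of metric spaces are taut \citep[Section~6.6]{spanier}, so $\alpha$ vanishes on an open neighborhood $U_j$ of $Y_j$. It therefore lifts to $H^*(X/G,U_j;\mathbb Q)$. The sets $U_1,\dots,U_k$ cover $X/G$, so the product of the lifts is zero. This contradicts $\alpha^k\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qr}]
\textbf{Canonicalization.} Cuts occur only at strict gaps of the spectrum. Hence the projectors $\Pi_J$ used in the construction do not depend on the eigendecomposition. Each $J$ has $D+1$ masks, so by Lemma~\ref{lem:masks} one has $\Delta_{J,i}\ge1>\theta$. For the selected mask, the columns of $\mP\Pi_J\mM_{J,i}$ form a basis of $\mP(\operatorname{range}\Pi_J)$. These subspaces are mutually orthogonal, and their sum is the column space of $\mP$.

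Replacing the zero columns of $\mQ_\theta$ by an orthonormal completion does not change $\mQ_\theta^*\mP$. If $r<d$, the completion can be given determinant $1$, and the last row of $\mQ_\theta^*\mP$ is zero. If $r=d$, then $\operatorname{diag}(1,\dots,1,\det\mQ_\theta)\mQ_\theta^*$ has determinant $1$. Thus $c_\theta(\mP)$ lies in the orbit for all four groups. Replacing $\mP$ by $g\mP$ preserves $\mP^*\mP$ and replaces $\mQ_\theta$ by $g\mQ_\theta$, so $c_\theta$ is invariant.

\textbf{Breakpoints.} Fix an eigendecomposition. Let $\Theta(\mP)$ consist of the ratios $\lambda_{l+1}/\lambda_l$ with $l<r$, and the numbers $\Delta_{J,i}$, that lie in $(0,1)$. There are at most $d-1+D=dn-\binom d2-1$ of them, and no choice changes between them.

\textbf{Continuity.} Let $\theta\notin\Theta(\mP)$ and $\mP'\to\mP$. Eventually $\mP'$ has the same cuts in $[r]$ as $\mP$, including the cut after $r$ if $r>0$. The spectral projectors of these blocks converge. Hence the same masks are eventually selected, and the matrices $\mQ_J$ converge. So the first $r$ rows of $c_\theta(\mP')$ converge to those of $c_\theta(\mP)$, including the determinant factor when $r=d$. Every other row has norm at most $\lambda_{r+1}(\mP')^{1/2}$, which tends to zero.

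\textbf{Lower bound.} Put $a=\lfloor d/2\rfloor$ and $b=\lfloor(n-d)/2\rfloor$. We may assume $ab>0$. Restrict the frame to $X=\{\mP:\mP\mP^T=\mI_d\}$. Then $X/\OO(d)$ is the Grassmannian $\mathrm{Gr}_d(\R^n)$. Its tautological bundle becomes trivial on $X$, so its first Pontryagin class $p_1$ pulls back to zero.

On a standard copy of $\mathrm{Gr}_{2a}(\R^{2a+2b})$, this bundle restricts to the tautological bundle plus a trivial one. The classical computation of \citet{borel} gives
\[
H^*(\mathrm{Gr}_{2a}(\R^{2a+2b});\mathbb Q)=\mathbb Q[p_1,\dots,p_a,\bar p_1,\dots,\bar p_b]\big/\big((1+\textstyle\sum_i p_i)(1+\sum_j\bar p_j)=1\big),
\]
where the relation is imposed degree by degree. This is the cohomology ring of $\mathrm{Gr}_a(\C^{a+b})$ with degrees doubled, and $p_1$ corresponds to the first Chern class. Up to sign, that is a K\"ahler class on a compact manifold of complex dimension $ab$. Hence $p_1^{ab}\ne0$. This power remains nonzero on the double cover $X/\SO(d)$, by the transfer. Lemma~\ref{lem:cup} now applies to both groups.
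\end{proof}

\subsection{Proof of Theorem~\ref{thm:so3}}\label{app:so3}

Let $\Sigma\cong S^4$ be the set of traceless symmetric $3\times3$ matrices of norm one, with $\SO(3)$ acting by conjugation. Let $X$ be the unit sphere of $\R^{3\times n}$. We identify $\SO(2)$ with the stabilizer of $e_3$.

\begin{lemma}\label{lem:aniso}
For every $n$ there is a continuous $\SO(3)$-equivariant map $f:X\to\Sigma$.
\end{lemma}

\begin{proof}
For $\mB\in\Sigma$, the Cayley--Hamilton theorem gives $\operatorname{tr}\mB^4=\frac12$. Hence $\psi(\mB)=\sqrt6\,(\mB^2-\mI/3)$ is an equivariant map $\Sigma\to\Sigma$. We have $\psi(-\mB)=\psi(\mB)$, and the antipodal map of $S^4$ has degree $-1$. So $\psi$ has degree zero and is null-homotopic.

Triangulate $X/\SO(3)$ by Theorem~\ref{thm:illman}. The points with nontrivial stabilizer are exactly the matrices of rank one. Their image is closed and is a union of open simplices, so it is a subcomplex. Over this subcomplex, define $f(\mP)=\sqrt{3/2}\,(\mP\mP^T-\mI/3)$.

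Add the other simplices one at a time, in order of dimension. When $\tau$ is added, first replace the map $f$ constructed so far by $\psi\circ f$. Now $f\circ\phi_\tau|_{\partial\tau}$ is null-homotopic, so it extends to a map $F:\tau\to\Sigma$. For a vertex, choose any $F$. Set $f(g\phi_\tau(y))=gF(y)g^T$. This agrees with the existing map over $\partial\tau$. It is well defined over $\tau^\circ$, where stabilizers are trivial. It is continuous because $\SO(3)\times\tau\to q^{-1}(\tau)$ is a quotient map. The process ends after finitely many steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:so3}]
\textbf{Step 1. A planar frame.} Write a matrix in $\R^{3\times n}$ as $(z,w)\in\C^n\times\R^n$, where $z$ encodes the first two rows. Then $\SO(2)$ multiplies $z$ by unit scalars. Fix distinct $\zeta_1,\dots,\zeta_n$ in the open upper half-plane, and let $\ell_j(z)=\sum_iz_i\zeta_j^{i-1}$.

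The $2n$ numbers $|\ell_j(z)|$ and $|\ell_j(\bar z)|$ are the moduli of one polynomial of degree less than $n$ at $2n$ distinct points. For $z\ne0$, at most $n-1$ of them vanish. By compactness there is $\epsilon>0$ such that, for every $z$, at most $n-1$ of them are less than $\epsilon\|z\|$.

For $z\neq0$ and $\theta\in(0,1)$, take the first $j$ with $|\ell_j(z)|>\theta\epsilon\|z\|$, and rotate to make $\ell_j(z)$ positive. For $z=0$, do nothing. This is a threshold family for $\SO(2)$, whose breakpoints are the numbers $|\ell_j(z)|/(\epsilon\|z\|)$ in $(0,1)$. Continuity at $z=0$ holds because $\|z\|$ and $w$ are preserved. By Lemma~\ref{lem:thr}, we obtain a continuous $\SO(2)$-frame $\mu$ with
\begin{equation}\label{eq:pair}
|\mu_{(z,w)}|+|\mu_{(\bar z,-w)}|\le2+(n-1)=n+1 .
\end{equation}

\textbf{Step 2. Upper bound.} For $\mP\ne0$, let $b_1\ge b_2\ge b_3$ be the eigenvalues of $\mB=f(\mP/\|\mP\|)$, with $f$ from Lemma~\ref{lem:aniso}. Since $b_1>b_3$, the function
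\[
\omega(\mP)=\frac{|(b_1-b_2)-(b_2-b_3)|}{b_1-b_3}\in[0,1]
\]
is continuous and invariant.

Where $\omega<1$, the eigenvalues are distinct. Exactly four rotations $\mR$ satisfy $\mR\mB\mR^T=\operatorname{diag}(b_1,b_2,b_3)$. Giving each $\mR\mP$ weight $\frac14$ defines a continuous frame $\nu'$ on this open set, as in the principal-axis frames of \citet{puny}.

Where $\omega>0$, take the eigenline of $b_1$ if $b_1-b_2>b_2-b_3$, and that of $b_3$ otherwise. The chosen eigenvalue is simple, so this line is continuous and equivariant. Let the rotation $\mR$ take it to $\R e_3$, and write $\mR\mP=(z,w)$. Define
\[
\nu''_{\mP}=\tfrac12\big(\mu_{(z,w)}+\mu_{(\bar z,-w)}\big).
\]
The rotation $\mR$ is unique up to left multiplication by the group generated by $\SO(2)$ and $\operatorname{diag}(1,-1,-1)$. The latter matrix exchanges $(z,w)$ and $(\bar z,-w)$. So $\nu''$ is well defined and invariant. It is continuous because $\mR$ can locally be chosen continuously.

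Set $\nu=(1-\omega)\nu'+\omega\nu''$ for $\mP\ne0$, and $\nu_0=\delta_0$. Each coefficient vanishes wherever its frame is undefined, and all atoms have norm $\|\mP\|$. Hence $\nu$ is continuous everywhere. By \eqref{eq:pair}, its size is at most $4+(n+1)$.

\textbf{Step 3. Lower bound.} Let $\nu$ be any continuous frame. For a unit vector $v\in\R^n$, the orbit of $e_3v^T$ is $\{uv^T:u\in S^2\}$, and $-v$ gives the same orbit. If each such orbit had a single atom $u(v)v^T$, then $u:S^{n-1}\to S^2$ would be continuous and odd. For $n\ge4$, this contradicts the Borsuk--Ulam theorem. So some $v$ has two distinct atoms $u_0v^T$ and $u_1v^T$.

Choose disjoint open caps $U_0\ni u_0$ and $U_1\ni u_1$ in $S^2$. Choose a continuous $\mR:U_0\to\SO(3)$ with $\mR(u)u=e_3$, and a continuous $\chi:S^2\to[0,1]$ with compact support in $U_0$ and $\chi(u_0)=1$. Consider
\[
X_\delta=\{e_3v^T+\bm Z:\ e_3^T\bm Z=0,\ \bm Zv=0,\ \|\bm Z\|=\delta\}.
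\]
This is a sphere in $\C^{n-1}$ on which $\SO(2)$ acts by scalars. For $\mP\in X_\delta$ and $y=g\mP$, we have $yv=ge_3\in S^2$. By weak continuity, if $\delta$ is small, every $\mP\in X_\delta$ has an atom $y$ with $\chi(yv)>0$ and an atom with $yv\in U_1$.

Multiply $\nu_{\mP}$ by $\chi(yv)$, normalize, and push forward by $y\mapsto\mR(yv)y$. Since $\mR(ge_3)g$ fixes $e_3$, the result is a continuous $\SO(2)$-frame on $X_\delta$. Apply Lemma~\ref{lem:cup} to a generator of $H^2(\mathbb{CP}^{n-2};\mathbb Q)$. It shows that this frame has at least $n-1$ atoms at some $\mP$. Then $\nu_{\mP}$ has at least $n-1$ atoms with $yv\in U_0$, and a further atom with $yv\in U_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unitary}}\label{app:unitary}

\begin{proof}
Let $X=\{\mP:\mP\mP^*=\mI_d\}$. The quotient $X/\UU(d)=\mathrm{Gr}_d(\C^n)$ has complex dimension $d(n-d)$. The first Chern class of its tautological bundle pulls back to zero on $X$, and its $d(n-d)$th power is nonzero. Lemma~\ref{lem:cup} gives the lower bound, which is trivial for $n=d$.

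On $\C_*^{d\times n}$, run the construction of Section~\ref{sec:qr} with the single block $J=[d]$. The projector $\Pi_{[d]}$ depends continuously on $\mP$ and ranges over the Grassmannian. The proof of Lemma~\ref{lem:masks} therefore applies with $D=d(n-d)$. The only breakpoints are the numbers $\Delta_{[d],i}$ in $(0,1)$, so the order is $d(n-d)+1$. The remaining inequalities follow by restriction and from Theorem~\ref{thm:qr}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

Let $W_p\subset\R^p$ be the subspace of vectors with coordinate sum zero. We use Theorem~1.2 of \citet{bz}: if $p$ is a prime power and $e\ge2$, every continuous $\mathrm S_p$-equivariant map $\mathrm{Conf}_p(\R^e)\to W_p^{\oplus(e-1)}$ has a zero.

\begin{lemma}[Splitting]\label{lem:split}
Let $G$ be finite, let $\nu$ be a continuous frame on $\V$, and let $|\nu_x|=k$. Let $\Gamma\cong\mathrm S_p$ be a subgroup of $\Stab_G(x)$, with $p$ prime. Let $Z:\mathrm{Conf}_p(\R^e)\to\V$ be bounded, continuous and $\Gamma$-equivariant. Suppose that $K=\Stab_G(x)\cap\Stab_G(Z(\xi))$ does not depend on $\xi$ and meets $\Gamma$ trivially. Then some $x'$ with stabilizer $K$ satisfies
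\[
|\nu_{x'}|\ge k+(p-1)\min(k,e-1).
\]
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_k$ be the atoms of $\nu_x$. Take disjoint open balls $U_y$ of equal radius about the points $y\in\Orb_G(x)$. By \eqref{eq:open}, for small $\delta>0$ every $x_\xi=x+\delta Z(\xi)$ lies in $U_x$ and satisfies $\nu_{x_\xi}(U_{y_i})>0$ for all $i$. Since $gx_\xi\in U_{gx}$, the stabilizer of $x_\xi$ is $K$. The points $gx_\xi$, indexed by $gK\in G/K$, are thus distinct and move continuously with $\xi$. Their weights $\nu_{x_\xi}(gx_\xi)$ are therefore continuous in $\xi$.

For $\gamma\in\Gamma$ we have $\gamma x_\xi=x_{\gamma\xi}$, so $\Gamma$ normalizes $K$. It acts on $G/K$ from the right by $gK\mapsto g\gamma K$, and this action is free because $K\cap\Gamma$ is trivial. Hence there is a coloring $\chi:G/K\to[p]$ with $\chi(g\gamma K)=\gamma^{-1}(\chi(gK))$. Define $F_i(\xi)\in\R^p$ by
\[
F_i(\xi)_t=\sum_{gK:\ gx=y_i,\ \chi(gK)=t}\nu_{x_\xi}(gx_\xi).
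\]
Invariance of $\nu$ gives $F_i(\gamma\xi)_t=F_i(\xi)_{\gamma^{-1}(t)}$, so $F_i$ is equivariant. Its coordinates sum to $\nu_{x_\xi}(U_{y_i})>0$.

Let $l=\min(k,e-1)$. Project $F_1,\dots,F_l$ orthogonally to $W_p$, and append zero maps if $l<e-1$. By the cited theorem, at some $\xi$ each of $F_1(\xi),\dots,F_l(\xi)$ has equal, and hence positive, coordinates. If $l=0$, take any $\xi$. Then $\nu_{x_\xi}$ has at least $p$ atoms in each of $U_{y_1},\dots,U_{y_l}$, and at least one in each other $U_{y_i}$.
\end{proof}

For $G=\Sn$, say that $x$ has \emph{type} $\mathcal C$, a partition of $[n]$, if its stabilizer consists exactly of the permutations preserving every class of $\mathcal C$. To split a class $A$ whose size is divisible by $p$, divide it into equal parts $A_1,\dots,A_p$. Let $\Gamma$ permute these parts by order-preserving bijections and fix all other indices. In both applications below, $K$ is the group preserving every class of the refined partition, so it meets $\Gamma$ trivially.

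\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The space has dimension $\binom{n+1}2$ and its fixed subspace has dimension $2$. Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, let $L=\lceil\log_2n\rceil$. The binary expansion of $n$ gives a partition into $c_0\le L$ classes whose sizes are powers of two. Start with a diagonal matrix of this type. We repeatedly split a class in half until there are $n$ classes.

Suppose the current matrix has $c$ classes $A,B_2,\dots,B_c$, and that we split $A$. For $\xi\in\mathrm{Conf}_2(\R^c)$, $t\in\{1,2\}$ and $v\in A_t$, set
\[
Z(\xi)_{vv}=\pi(\xi_t)_1,\qquad Z(\xi)_{vu}=Z(\xi)_{uv}=\pi(\xi_t)_j\quad\text{for }u\in B_j .
\]
All other entries are zero. Since $\xi_1\ne\xi_2$, a permutation preserving every class fixes $Z(\xi)$ exactly when it preserves $A_1$ and $A_2$. So Lemma~\ref{lem:split} applies with $p=2$ and $e=c$. The numbers $k_c$ of atoms at successive stages satisfy
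\[
k_{c+1}\ge k_c+\min(k_c,c-1),\qquad k_{c_0}\ge1 .
\]
By induction, $k_c\ge\min(2^{c-c_0},c-1)$. For $2L\le c\le n$ this gives $k_c\ge c-1$. If $n>2L$, it follows that
\[
k_n\ge\sum_{c=2L}^{n-1}(c-1)=\binom{n-1}2-\binom{2L-1}2\ge\binom{n-1}2-2L^2 .
\]
If $n\le2L$, the claimed lower bound is negative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:perm}}\label{app:perm}

\begin{proof}
\textbf{Part 1, upper bound.} Let $r$ be the number of positive gaps. If $r=0$, then $\mP$ is fixed by $\Sn$, and every canonicalization is continuous at $\mP$. If $r>0$, the key $K_r$ is used for every $\theta$, and it distinguishes any two unequal columns. So $c_\theta$ is well defined. Keys are permuted along with their columns, so $c_\theta$ is invariant. The breakpoints are the ratios $\gamma_{l+1}/\gamma_l\in(0,1)$ with $l<r$. There are at most $d(n-1)-1$ of them.

Suppose that $\theta$ is not a breakpoint and that $\mP'$ is close to $\mP$. Gap lengths are continuous, so the same indices $l\le r$ are used for both matrices. For each of these we have $\gamma_l>\gamma_{l+1}$. Hence the $l$ longest gaps keep their positions, and each has the same columns on either side. The keys $K_l$ are therefore unchanged, and the key lists for $\mP'$ extend those for $\mP$. Any permutation that sorts $\mP'$ thus also sorts $\mP$, which gives $\|c_\theta(\mP')-c_\theta(\mP)\|=\|\mP'-\mP\|$.

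\textbf{Part 1, lower bound.} The type of a point cloud is its partition into classes of equal columns. To split a class into $A_1,\dots,A_p$, let $Z(\xi)$ have the column $\pi(\xi_t)$ at each index in $A_t$, and zero columns elsewhere. Lemma~\ref{lem:split} applies with $e=d$.

We may assume $n>2s$. Start with $s$ classes of size two and one class of size $n-2s$, and split the pairs first. Since $2^{i-1}\le d-1$ for $1\le i\le s$, there are at least $2^i$ atoms after the $i$th split. We thus reach at least $2^s\ge d-1$ atoms.

Now reduce the large class to singletons, each time splitting a class by a prime divisor $p$ of its size. Such a split adds $p-1$ classes and at least $(p-1)(d-1)$ atoms. In all, $n-2s-1$ classes are added. The final number of atoms is at least
\[
(d-1)+(d-1)(n-2s-1)=(d-1)(n-2s).
\]

\textbf{Part 2.} Since $s=0$, Part 1 gives the lower bound $n$. For the upper bound, regard the columns as $z_1,\dots,z_n\in\C$, and let $f(\zeta)=\prod_i(\zeta-z_i)$. Given $\theta$, list the solutions of
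\[
f(\zeta)=te^{2\pi\mathrm i\theta},\qquad t\ge0,
\]
with multiplicity, as continuous functions $\zeta_1(t),\dots,\zeta_n(t)$. This is possible because the solutions are simple except at finitely many $t$, and at those values the branches have limits and can be joined. Label them so that $t^{-1/n}\zeta_j(t)\to e^{2\pi\mathrm i(\theta+j)/n}$ as $t\to\infty$. If branches meet at some $t>0$, fix a way of joining them that depends only on $f$ and $\theta$. Then $c_\theta(z)=(\zeta_1(0),\dots,\zeta_n(0))$ is a canonicalization.

Let $\Theta(z)$ consist of those $\theta\in(0,1)$ for which the open ray $\{te^{2\pi\mathrm i\theta}:t>0\}$ contains a critical value of $f$. There are at most $n-1$ of them. We show that $(z',\theta')\mapsto c_{\theta'}(z')$ is continuous at $(z,\theta)$ whenever $\theta\notin\Theta(z)$. Since orbits are finite, this gives both properties in Definition~\ref{def:thr}.

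Take arbitrarily small disjoint open discs about the distinct roots of $f$. There is $t_0>0$ such that, for all $(z',\theta')$ near $(z,\theta)$, all solutions with $0\le t\le t_0$ lie in these discs. For $t\ge t_0$, substitute $a=t^{-1/n}$ and $u=a\zeta$. The equation becomes
\[
\prod_i(u-az_i')=e^{2\pi\mathrm i\theta'},\qquad a\in[0,t_0^{-1/n}] .
\]
At $(z,\theta)$, its roots are simple on this whole compact interval. The same holds for nearby $(z',\theta')$, and the roots, labeled at $a=0$, depend continuously on $(z',\theta',a)$. Hence $\zeta_j(t_0)$ lies in the same disc for $(z',\theta')$ as for $(z,\theta)$. By connectedness, the branch stays in that disc for $0\le t\le t_0$. This proves continuity.

\textbf{Part 3.} The largest orbits have dimension $\binom d2$, so Theorem~\ref{thm:main} gives the upper bound. For $\mP\in\R^{d\times(n-d)}$, apply $\pi$ to each column and put
\[
\iota(\mP)=[\,2e_1,\,3e_2,\,\dots,\,(d+1)e_d,\ \pi(\mP)\,].
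\]
Let $y$ lie in the $(\Sn\times\OO(d))$-orbit of some $\iota(\mP)$. Normalize its columns of norms $2,\dots,d+1$, in this order, to obtain an orthogonal matrix $\bm O$. Delete those columns, and apply $\bm O^T$ and then $\pi^{-1}$ to the others. Call the result $R(y)$. The map $R$ is continuous on the union of these orbits, and it sends the orbit of $\iota(\mP)$ into the $\mathrm S_{n-d}$-orbit of $\mP$.

If $\nu$ is a continuous frame for $\Sn\times\OO(d)$, then $\mP\mapsto R_*\nu_{\iota(\mP)}$ is a continuous frame for $\mathrm S_{n-d}$ of no greater size. Part 1, with $n-d$ in place of $n$, gives the lower bound.
\end{proof}

\end{document}
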